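# The critical erasure probability for observing single-loop systems in Lure form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many output packets an observer for a Lure system can afford to lose. The plant is a minimal single-input single-output linear system in feedback with a known, globally Lipschitz nonlinearity, and the erasures are Bernoulli. The observer may have memory. It must converge exponentially in mean square for every known input and be robust to measurement noise. Such an observer exists if and only if the erasure probability is below $\lambda_*^{-2}$, where $\lambda_*$ is the largest growth factor of the variational system per nonzero output sample. The threshold depends on the nonlinearity only through its range of slopes. For almost every linear part, in every dimension, it lies between $\rho^{-4}$ and $\rho^{-2}$ whenever the joint spectral radius $\rho$ of the variational system exceeds one. The exponent 4 is sharp. The proof rests on a necessary and sufficient condition, involving only pairs of trajectories, for observing an arbitrary finite-dimensional Lipschitz system over an erasure channel.

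## I. Introduction

Estimation over erasure channels is well understood for linear time invariant plants. Sinopoli et al. [2] showed that a critical erasure probability exists. For a single output and a constant observer gain, it is set by the product of the unstable eigenvalues [3]. Gains that depend on past erasures can do much better [4], and Park and Sahai [5] found their exact threshold in terms of eigenvalue cycles. For nonlinear plants without erasures, robust observers are characterized by incremental input/output-to-state stability [7], [8]. For nonlinear plants with erasures, Diwadkar and Vaidya [6] gave a necessary condition in terms of Lyapunov exponents. It applies to smooth observers whose gain ignores the erasure history. Diwadkar, Dasgupta and Vaidya [1] gave a sufficient Riccati condition for systems in Lure form, using a constant gain and a sector bound on the increments of the nonlinearity.

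The condition in [1] asks for a better channel as the sector widens. We ask how much of that cost belongs to the plant and how much to the design. What does the nonlinearity cost the best possible observer?

For a single loop, we show that the cost is measured by how fast two trajectories can separate per sample at which their outputs differ. A nonlinearity can raise this rate by increasing the growth, or by making the outputs coincide more often. In a generic Lure system the outputs can coincide at most about half of the time, and this gives a bound independent of the dimension. The second effect can nevertheless dominate. For a plant with one unstable oscillatory mode, a typical frequency and a transversal root locus, slopes of size $\varepsilon$ move the threshold by $\varepsilon^{1/2+o(1)}$.

The main step holds for all Lipschitz systems in finite dimension, with any number of outputs and no smoothness. It says that an observer exists unless a single pair of trajectories rules it out. Three earlier ideas enter the proofs. Lemma 11 uses the halving algorithm [9] with lists of predictions, as in [10]. The neighbour count in Lemma 10 is related to Stone's lemma [11]. Lemma 14 adapts the superregular matrices used for convolutional erasure codes [12]–[14].

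Section II states the problem. Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

## II. Preliminaries

The plant and its output channel are

$$x_{t+1}=Ax_t-B\phi(Cx_t)+Bu_t,\qquad y_t=Cx_t+v_t,\qquad \tilde y_t=\xi_ty_t. \tag{1}$$

Here $x_t\in\mathbb R^n$, the scalar $u_t$ is the input that reaches the plant, and $v_t$ is measurement noise. We write $|\cdot|$ for the Euclidean norm and $\|Y\|_2=(E|Y|^2)^{1/2}$.

**Assumption 1.** The triple $(A,B,C)$ is controllable and observable, with one input and one output. The function $\phi:\mathbb R\to\mathbb R$ is known and globally Lipschitz.

**Assumption 2.** The variables $\xi_t\in\{0,1\}$ are i.i.d., with $\mathrm{Prob}\{\xi_t=1\}=q\in(0,1)$. An observer is any rule that computes $\hat x_t$ from an initial guess $\hat x_0$ and the data $(u_s,\xi_s,\tilde y_s)_{s<t}$.

**Definition 3 (MSE observer).** An observer is mean square exponentially (MSE) stable if there are $M<\infty$ and $\alpha\in(0,1)$ such that

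$$E|x_t-\hat x_t|^2\le M\Big(\alpha^t|x_0-\hat x_0|^2+\sum_{s<t}\alpha^{t-s}|v_s|^2\Big) \tag{2}$$

for all $t$, all $x_0,\hat x_0$, and all deterministic sequences $u,v$.

**Remark 4.** As in [1], acknowledgements tell the observer which input was applied, and the guarantee is uniform over inputs. The noise term is an additional requirement. Expectations are finite sums over erasure patterns, so no measurability conditions are needed.

The *slope interval* $I$ is the closure of the set of difference quotients of $\phi$. The difference of two trajectories with a common input solves the variational system

$$e_{t+1}=(A-k_tBC)e_t,\qquad k_t\in I. \tag{3}$$

**Definition 5 (Growth per visible sample).** For a solution of (3), call $t$ *visible* if $Ce_t\ne0$. Let $N_T$ count the visible times in $[0,T)$. Define

$$\rho=\inf\{\mu>0:\ \exists M,\ |e_T|\le M\mu^{T}|e_0|\text{ for all solutions and all }T\},$$

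$$\lambda_*=\inf\{\mu>0:\ \exists M,\ |e_T|\le M\mu^{N_T}|e_0|\text{ for all solutions and all }T\}.$$

The number $\rho$ is the joint spectral radius of (3). When $\lambda_*>1$, put $q_c=1-\lambda_*^{-2}$.

## III. Main Results

**Theorem 6.** Let system (1) satisfy Assumptions 1 and 2.

(a) An MSE observer exists if and only if

$$(1-q)\lambda_*^2<1. \tag{4}$$

(b) For each $n$ there is a Lebesgue null set of triples $(A,B,C)$ outside which, for every $\phi$ with $\rho>1$,

$$\rho^{-4}\le 1-q_c\le\rho^{-2}. \tag{5}$$

(c) For every $n\ge2$ and $\kappa<4$, there are a slope interval and a nonempty open set of triples on which $\rho>1$ and $1-q_c<\rho^{-\kappa}$.

The proof follows Lemma 15. In terms of the quality of service $\mathcal Q=q/(1-q)$ used in [1], condition (4) reads $\mathcal Q>\lambda_*^2-1$.

Necessity is easy to understand. Two trajectories produce the same data when all their visible samples are erased, which has probability $(1-q)^{N_T}$. Sufficiency is harder, because different erasure patterns can hide different trajectories, and there are exponentially many patterns. For block codes, pairs do not determine the error exponent. When $q>1/2$, a maximum distance separable code of length $T$ and rate $1/2$ fails with probability about $(2\sqrt{q(1-q)})^T$. Yet any two of its words are confused with probability at most $(1-q)^{T/2}$. We show that Lipschitz dynamics in finite dimension exclude such a gap at the threshold.

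The argument has three steps.

1. Lemmas 9–11 produce a short list of states, one of which is close to the true state.
2. Theorem 12 selects from such lists and gives an exact criterion for general Lipschitz systems.
3. Lemmas 13–15 evaluate this criterion for systems in Lure form.

The first two steps concern the system

$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t)+v_t,\qquad\tilde y_t=\xi_ty_t. \tag{6}$$

**Assumption 7.** States and initial guesses lie in a set $X\subseteq\mathbb R^n$, and inputs lie in a set $U$. The maps $f(\cdot,u):X\to X$, $u\in U$, and $h:X\to\mathbb R^m$ have a common Lipschitz constant $L\ge1$.

Put $\lambda=(1-q)^{-1/2}$. A *pair* consists of two trajectories $x,x'$ with a common input, and $e_t=x'_t-x_t$. A time $t$ is *$\eta$-visible* for the pair if $|h(x_t)-h(x'_t)|>\eta|e_t|$. Let $N_T^\eta$ count such times in $[0,T)$.

**Definition 8 (Two-point condition).** The two-point condition holds if there are $\eta\in(0,1]$, $M_0\ge1$ and $\beta\in(0,1)$ such that every pair satisfies

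$$|e_t|\le M_0\beta^t\lambda^{N_t^\eta}|e_0|,\qquad t\ge0. \tag{7}$$

Time shifts of pairs are pairs. To verify (7), it therefore suffices to find $\eta$ and one horizon $T_0\ge1$ such that every pair satisfies

$$\lambda^{-N^\eta_{T_0}}|e_{T_0}|\le\tfrac12|e_0|. \tag{8}$$

In Lemmas 9–11 we assume Assumptions 2 and 7 and condition (7). A maximum over an empty set of times is zero.

**Lemma 9.** For every pair and every $w\ge0$ there is a random variable $\Gamma\ge0$, with $\|\Gamma\|_2\le M_0\beta^w|e_0|$, such that

$$|e_w|\le\Gamma+\frac{L^w}{\eta}\max_{t<w,\ \xi_t=1}|h(x_t)-h(x'_t)|.$$

*Proof.* Let $\Gamma=|e_w|$ if every $\eta$-visible time before $w$ is erased, and let $\Gamma=0$ otherwise. Then $\|\Gamma\|_2=\lambda^{-N_w^\eta}|e_w|$, and (7) gives the first bound. If an $\eta$-visible time $t<w$ is received, then $|e_w|\le L^w|e_t|\le L^w|h(x_t)-h(x'_t)|/\eta$. ∎

The next lemma is deterministic. Given finite sets $P_t\subset\mathbb R^m$ and $\delta>0$, say that a trajectory *misses* at time $t$ if $\mathrm{dist}(h(x_t),P_t)>\delta$. The lemma says that a large family of trajectories can spread out only by missing.

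**Lemma 10.** There is a constant $C_0=C_0(n,L,M_0,\eta)$ with the following property. Let each $P_t$ have at most $K$ points. Let $x^1,\dots,x^G$, $G\ge2$, be trajectories with a common input that start in a ball of radius $R$. Suppose that each misses at most $z$ times before time $s$, and that $|x_t^i-x_t^j|\ge2\delta/\eta$ for $i\ne j$ and $t<s$. Then

$$\min_{i\ne j}|x^i_s-x^j_s|\le2M_0R\,\beta^s\lambda^{z+C_0Ks/\log G}.$$

*Proof.* We may assume that the left side is positive. Let $V(x_0,x'_0)$ be the supremum of $\beta^{-t}\lambda^{-N_t^\eta}|e_t|$ over all $t\ge0$ and all inputs. By (7),

$$|x-x'|\le V(x,x')\le M_0|x-x'|.$$

Along a pair, one step multiplies $V$ by at most $\beta\lambda$ at an $\eta$-visible time, and by at most $\beta$ at any other time.

For each $t$ and $i$, order the indices $j\ne i$ by increasing $V(x^i_t,x^j_t)$, breaking ties arbitrarily. Let $r_t(i,j)\in\{1,\dots,G-1\}$ be the rank of $j$. Put

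$$\Phi_t=\sum_i\sum_{j\ne i}\frac{\log V(x_t^i,x_t^j)}{r_t(i,j)},\qquad H=\sum_{r=1}^{G-1}\frac1r\ge\log G.$$

By the rearrangement inequality, using the old ranks $r_t$ in $\Phi_{t+1}$ cannot decrease it. Hence

$$\Phi_{t+1}\le\Phi_t+GH\log\beta+\log\lambda\sum\frac1{r_t(i,j)}, \tag{9}$$

where the sum runs over the ordered pairs $(i,j)$ for which $t$ is $\eta$-visible. Each $i$ that misses at time $t$ contributes at most $H$ to this sum.

To bound the other terms, fix $j$ and $y\in P_t$. Let $S$ be the set of $i\neq j$ such that $|h(x^i_t)-y|\le\delta$ and $t$ is $\eta$-visible for $(x^i,x^j)$. Put $d=|h(x^j_t)-y|$ and $D_i=|x^i_t-x^j_t|$. For $i\in S$, the inequality $\delta\le\eta D_i/2$ gives

$$\eta D_i<d+\delta\le d+\eta D_i/2,\qquad d\le LD_i+\delta\le2LD_i.$$

Thus $d>0$ and $d/(2L)\le D_i\le2d/\eta$.

Partition the ball of radius $2d/\eta$ about $x^j_t$ into $C_0$ sets of diameter less than $d/(2LM_0)$. By scaling, $C_0$ does not depend on $d$. Suppose one of these sets contains $g$ of the points $x^i_t$, $i\in S$. Each of them is strictly closer in $V$ to the other $g-1$ than to $x^j_t$. So each has $r_t(i,j)\ge g$, and together they contribute at most 1.

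Summing over the sets, over $y$ and over $j$, the indices that do not miss contribute at most $C_0KG$. Summing (9) over $t<s$ now gives

$$\frac{\Phi_s-\Phi_0}{GH}\le s\log\beta+\Big(z+\frac{C_0Ks}{H}\Big)\log\lambda.$$

Finally, $\Phi_0\le GH\log(2M_0R)$ and $\Phi_s\ge GH\log\min_{i\ne j}|x^i_s-x^j_s|$. ∎

For a horizon $T\ge2$, put

$$\epsilon_T=\frac\eta5\Big(\frac\beta L\Big)^T,\qquad \bar v=\max_{t<T}|v_t|,\qquad R_*=\max\{|x_0-\hat x_0|,\ \bar v/\epsilon_T\}.$$

The observer does not know $R_*$. All terms $o(T)$ below depend only on $T$ and on $n,L,q,\eta,M_0,\beta$.

**Lemma 11.** For each $0\le s\le T$ there is a rule that computes, from $\hat x_0$ and the data before time $s$, a nonempty list $\mathcal L_s\subseteq X$ such that

$$|\mathcal L_s|\le e^{o(T)},\qquad\|\mathrm{dist}(x_s,\mathcal L_s)\|_2\le e^{o(T)}\beta^sR_*.$$

*Proof.* We first construct a list $\mathcal L_s(R)$ for each $R>0$, and bound its error when $R\ge R_*$. Set

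$$\sigma=\epsilon_TR,\qquad\delta=5\sigma,\qquad K=\lceil T^{1/3}\rceil,\qquad G=\lceil\exp(T^{2/3})\rceil.$$

*Predicting the outputs.* Let $\mathcal B=\{x\in X:|x-\hat x_0|\le R\}$, and let $\mathcal N$ be a maximal $\sigma L^{-T}$-separated subset of $\mathcal B$. A volume comparison gives $\log|\mathcal N|\le C_1T$, with $C_1$ independent of $R$ and $T$. Let $\mathcal N_t$ consist of the points of $\mathcal N$ whose trajectories match, to within $2\sigma$, all measurements received before $t$.

Call $y\in\mathbb R^m$ *popular* at time $t$ if more than $|\mathcal N_t|/K$ members of $\mathcal N_t$ have their time-$t$ output within $2\sigma$ of $y$. Let $P_t$ be a maximal set of popular points with mutual distances greater than $4\sigma$. The balls of radius $2\sigma$ about these points are disjoint, so $|P_t|\le K$. Every popular point is within $4\sigma$ of $P_t$.

Suppose $R\ge R_*$. The point of $\mathcal N$ nearest to $x_0$ has outputs within $2\sigma$ of $y_t$ for all $t<T$, so $\mathcal N_t$ is never empty. If the true trajectory misses at time $t$, then $\mathrm{dist}(y_t,P_t)>4\sigma$, and $y_t$ is not popular. If this sample is also received, then $|\mathcal N_{t+1}|\le|\mathcal N_t|/K$. Hence at most

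$$\ell=\lfloor C_1T/\log K\rfloor=o(T)$$

misses are received.

Let $Z$ count all misses of the true trajectory before $s$. Whether $t$ is a miss is determined by $\xi_0,\dots,\xi_{t-1}$. So the probability that $z$ misses occur, and that the channel states at the first $z$ of them form a given word with $i$ ones, is at most $(1-q)^{z-i}$. For $z\le T$ it follows that

$$\mathrm{Prob}\{Z\ge z\}\le(1-q)^{z-\ell}\sum_{i\le\ell}\binom Ti\le e^{o(T)}\lambda^{-2z}.$$

Therefore

$$\|\lambda^Z\|_2\le e^{o(T)}. \tag{10}$$

*Forming the list.* For $0\le z\le s$, put $\Delta_z=3M_0R\beta^s\lambda^{z+C_0KT/\log G}$. Consider the time-$s$ states of the trajectories that start in $\mathcal B$ and miss at most $z$ times before $s$. Choose a maximal $\Delta_z$-separated subset of these states.

At earlier times, the corresponding trajectories are at least $\Delta_zL^{-T}\ge2\delta/\eta$ apart. By Lemma 10, the subset has fewer than $G$ points. Let $\mathcal L_s(R)$ be the union of these subsets over $z$. It has at most $(T+1)G$ points, whatever the data.

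If $R\ge R_*$, then $\mathrm{dist}(x_s,\mathcal L_s(R))\le\Delta_Z$. Since $KT/\log G=o(T)$, inequality (10) gives

$$\|\mathrm{dist}(x_s,\mathcal L_s(R))\|_2\le e^{o(T)}\beta^sR. \tag{11}$$

*Choosing the scale.* Let $x^\circ$ be the trajectory from $\hat x_0$. Let $\omega$ be the largest value of $|y_t-h(x^\circ_t)|$ at a received time $t<s$. Let $\mathcal L_s$ consist of $x^\circ_s$ and the lists $\mathcal L_s(2^i)$ for all integers $i$ with

$$\omega/(2L^T)\le2^i\le\omega/\epsilon_T.$$

There are $O(T)$ such integers, so $|\mathcal L_s|\le e^{o(T)}$.

If $R_*=0$, then $x^\circ_s=x_s$. Otherwise, let $R$ be the power of two in $[R_*,2R_*)$, which is not random. We always have $\omega\le2L^TR$. So either $\mathcal L_s(R)\subseteq\mathcal L_s$, or $\omega<\epsilon_TR$. In the second case, the outputs of $x$ and $x^\circ$ differ by at most $2\epsilon_TR$ at received times, and Lemma 9 applies. In both cases,

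$$\mathrm{dist}(x_s,\mathcal L_s)\le\mathrm{dist}(x_s,\mathcal L_s(R))+\Gamma+\beta^TR,\qquad \|\Gamma\|_2\le M_0\beta^sR.$$

Together with (11), this proves the lemma. ∎

**Theorem 12.** Under Assumptions 2 and 7, system (6) has an MSE observer if and only if the two-point condition holds.

*Proof. Necessity.* Fix a pair $x,x'$ and a horizon $T_0$, and start the observer at $\hat x_0=x_0$. If the plant follows $x$ without noise, then (2) forces $\hat x_t=x_t$ for every erasure pattern.

Now let the plant follow $x'$. Take $v_t=0$ at $\eta$-visible times and $v_t=h(x_t)-h(x'_t)$ at all other times. When all $\eta$-visible times before $T_0$ are erased, the data agree with those of the first experiment, and the error at $T_0$ is $e_{T_0}$. Hence

$$(1-q)^{N^\eta_{T_0}}|e_{T_0}|^2\le M\big(\alpha^{T_0}+T_0\eta^2L^{2T_0}\big)|e_0|^2.$$

Choosing $T_0$ large and then $\eta$ small gives (8).

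*Sufficiency.* Fix an integer $J$ with $\beta^{J-1}L^2<1$. Let $T=JW$ with $W$ large, and put $\Theta=(L/\beta)^W$. We define provisional estimates $\bar x_s$ for $s=0,W,\dots,T$, starting from $\bar x_0=\hat x_0$.

For $c\in\mathcal L_s$, let $c_t$ be the trajectory with $c_s=c$. Choose $c\in\mathcal L_s$ to minimize

$$|c-\bar x_s|+\Theta\max_{s\le t<s+W,\ \xi_t=1}|y_t-h(c_t)|,$$

and put $\bar x_{s+W}=c_{s+W}$.

Condition on the erasures before $s$, which fixes $\bar x_s$ and $\mathcal L_s$. Testing the list element nearest to $x_s$ shows that the minimum is at most

$$\mu=|\bar x_s-x_s|+2\Theta L^W\mathrm{dist}(x_s,\mathcal L_s)+\Theta\bar v.$$

The chosen $c$ therefore satisfies $|c-x_s|\le2\mu$. At received times in the window, its outputs differ from those of $x$ by at most $2\mu/\Theta$. Apply Lemma 9 to each list element $c$ within $2\mu$ of $x_s$, and call the resulting variable $\Gamma_c$. Then

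$$|\bar x_{s+W}-x_{s+W}|\le\max_c\Gamma_c+2\beta^W\mu/\eta.$$

The conditional $L^2$ norm of the right side is at most $2(M_0|\mathcal L_s|^{1/2}+1/\eta)\beta^W\mu$. Lemma 11 and the inequality $\bar v\le\beta^sR_*$ now give

$$\|\bar x_{s+W}-x_{s+W}\|_2\le e^{o(T)}\beta^W\big(\|\bar x_s-x_s\|_2+\Theta L^W\beta^sR_*\big).$$

We iterate this $J$ times. Since $J$ is fixed,

$$\|\bar x_T-x_T\|_2\le e^{o(T)}\beta^T\Theta L^WR_*=e^{o(W)}(\beta^{J-1}L^2)^WR_*.$$

For all large $W$ this is at most $R_*/2$, and hence

$$E|\bar x_T-x_T|^2\le\tfrac14|\hat x_0-x_0|^2+\epsilon_T^{-2}\sum_{t<T}|v_t|^2. \tag{12}$$

The observer runs in blocks of length $T$. Within a block it predicts by $\hat x_{t+1}=f(\hat x_t,u_t)$. At the end of the block it replaces the prediction by $\bar x_T$ and restarts. Prediction multiplies the error by at most $L^T$, and erasures in different blocks are independent. Iterating (12) gives (2). ∎

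We return to system (1) under Assumption 1. It satisfies Assumption 7 with $X=\mathbb R^n$ and $U=\mathbb R$.

**Lemma 13.** System (1) satisfies the two-point condition if and only if $\lambda_*<\lambda$.

*Proof.* Suppose $\lambda_*<\mu<\lambda$. If a solution of (3) has $n$ consecutive zero outputs, it evolves by $A$ during that time, and observability forces it to vanish. So $e_T\ne0$ implies $N_T\ge\lfloor T/n\rfloor$, and

$$\lambda^{-N_T}|e_T|\le M(\mu/\lambda)^{\lfloor T/n\rfloor}|e_0|.$$

Choose $T_0$ so that the right side is at most $|e_0|/3$.

Suppose (8) fails along a sequence $\eta\to0$. Normalize the corresponding solutions of (3) by $|e_0|=1$. Pass to a subsequence along which $e_0$ and $k_0,\dots,k_{T_0-1}$ converge and the set of $\eta$-visible times is constant. The limit has $Ce_t=0$ outside this set. It therefore satisfies $\lambda^{-N_{T_0}}|e_{T_0}|\ge1/2$, a contradiction.

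Conversely, assume (7), and take a solution of (3) with $e_T\ne0$. We claim that

$$|e_T|\le M_0\beta^T\lambda^{N_T}|e_0|. \tag{13}$$

Since $N_T\le T$, this gives $\lambda_*\le\beta\lambda<\lambda$.

If $I$ is a point, then $\phi$ is affine, every solution comes from a pair, and (13) follows from (7). Otherwise, perturb the $k_t$ slightly into the interior of $I$. All $e_t$ with $t\le T$ are nonzero, so the times at which $Ce_t$ was zero do not become $\eta$-visible. It suffices to realize a positive multiple of the perturbed solution by a pair, and then let the perturbation tend to zero.

For $k$ in the interior of $I$, the function $\psi(y)=\phi(y)-ky$ is not monotone. By telescoping and continuity, $\psi(y+w)-\psi(y)$ takes both signs as $y$ varies, for every sufficiently small $w\ne0$. So it has a zero. For small $\tau>0$ we can therefore choose numbers $p_t$ with

$$\phi(p_t+\tau Ce_t)-\phi(p_t)=k_t\tau Ce_t,\qquad t<T.$$

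Let $d$ be the relative degree of $(A,B,C)$. The rows $C,\dots,CA^{d-1}$ are independent, $Cx_t=CA^tx_0$ for $t<d$, and

$$Cx_{t+d}=CA^dx_t+CA^{d-1}B\,\big(u_t-\phi(Cx_t)\big),\qquad CA^{d-1}B\ne0.$$

So we can choose $x_0$ and the inputs to make $Cx_t=p_t$ for all $t<T$. Then $x_t+\tau e_t$, $t\le T$, is a trajectory with the same input. ∎

When two outputs coincide, so do the two values of the nonlinearity. Each coincidence thus imposes two linear equations, while each time step adds only one unknown. The next lemma makes this count precise.

**Lemma 14.** For almost every $(A,B,C)$, every solution of (3) with arbitrary real gains $k_t$ and $e_T\ne0$ satisfies $N_T\ge(T-n+1)/2$.

*Proof.* Write $\det(\zeta-A)=\sum_{i=0}^na_i\zeta^i$, with $a_n=1$, and $C\,\mathrm{adj}(\zeta-A)B=\sum_{i=0}^{n-1}b_i\zeta^i$. In controllable canonical form, $e_t=(z_t,\dots,z_{t+n-1})$ and

$$Ce_t=\sum_ib_iz_{t+i},\qquad\sum_ia_iz_{t+i}=-k_tCe_t.$$

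At an invisible time, therefore,

$$\sum_ib_iz_{t+i}=0,\qquad\sum_ia_iz_{t+i}=0. \tag{14}$$

Let $S_t=t-2N_t$, which changes by $\pm1$ at each step. Suppose $S_T\ge n$. Let $t_1$ be the first time at which $S$ equals $n$. Move the time origin to the last earlier time at which $S$ is zero. Then $0\le S_t\le n-1$ for $0\le t<t_1$.

The equations (14) at the invisible times in $[0,t_1)$ form a square system. There are $t_1+n$ equations in the unknowns $z_0,\dots,z_{t_1+n-1}$. Label the two rows for time $t$ by $t$ and $t+\frac12$, in the order shown in (14), and sort the rows by label. Counting from zero, these rows have positions $t+S_t$ and $t+S_t+1$. Their diagonal entries are $b_{S_t}$ and $a_{S_t+1}$, and both indices are in range.

Now substitute $b_i=\tau^{i^2}$ and $a_i=\tau^{(i-1/2)^2}$, with $\tau>0$. The entry with row label $p$ and column $j$ is either zero or $\tau^{(j-p)^2}$, and no diagonal entry is zero. By the strict rearrangement inequality, the diagonal term has the unique smallest exponent in the determinant. So the determinant is nonzero for small $\tau$. Rescaling the $a$-rows restores $a_n=1$.

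Each pattern of invisible times thus gives a nonzero polynomial in the entries of $(A,B,C)$. There are countably many patterns, so outside a null set all these polynomials are nonzero. For such a triple the square system forces $e_{t_1}=0$, and the solution stays zero. This contradicts $e_T\ne0$. Hence $S_T\le n-1$. ∎

The last lemma is the eigenvalue-cycle obstruction of [4], [5], applied to a single slope.

**Lemma 15.** Suppose that, for some $k\in I$, the matrix $A-kBC$ has a nonreal eigenvalue $re^{i\pi j/g}$, with $r>1$ and integers $j$ and $g\ge2$. Then $\lambda_*\ge r^{g/(g-1)}$.

*Proof.* On the corresponding real invariant plane, $(A-kBC)^g$ is multiplication by $\pm r^g$. The plane contains a nonzero $e_0$ with $Ce_0=0$. With constant gain $k$, this solution has $|e_{lg}|=r^{lg}|e_0|$ and $N_{lg}\le l(g-1)$ for every $l$. ∎

**Proof of Theorem 6.** Part (a) follows from Theorem 12 and Lemma 13.

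For (b), the inequalities $N_T\le T$ and $\rho>1$ give $\lambda_*\ge\rho$. For every $\mu>\rho$, Lemma 14 gives $|e_T|\le M\mu^{2N_T+n-1}|e_0|$. Hence $\lambda_*\le\rho^2$.

For (c), take the canonical form with $a(\zeta)=\zeta^{n-2}(\zeta^2+4)$ and $b(\zeta)=b_0+b_1\zeta$. Choose $b_0\ne0$ and $b_1$ so that $b(2i)/a'(2i)$ has nonzero real part. The two polynomials are coprime, so the triple is minimal. The characteristic polynomial of $A-kBC$ is $a+kb$, and its root near $2i$ crosses the imaginary axis transversally at $k=0$.

Let $I=[-\varepsilon,\varepsilon]$ with $\varepsilon$ small. The real part of that root has opposite signs at the endpoints of $I$, and this persists for nearby triples. Each nearby triple therefore has an eigenvalue $ir$, with $r$ close to 2, for some $k\in I$. Lemma 15 gives $\lambda_*\ge r^2$.

The matrix $A$ has spectral radius 2, so some operator norm of $A$ is as close to 2 as we wish. Shrinking $I$ and the neighbourhood thus makes both $r$ and $\rho$ arbitrarily close to 2. Then $\lambda_*^2\ge r^4>\rho^\kappa$. ∎

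The separation property in [1] carries over to this observer.

**Corollary 16.** Let (1) satisfy Assumptions 1 and 2 and condition (4), with $v=0$. Let the input erasures $\gamma_t\in\{0,1\}$ be i.i.d., independent of $\xi$, and acknowledged after one step. Suppose a state feedback $u_t=\gamma_tF(x_t)$ achieves $E|x_t|^2\le M\alpha^t|x_0|^2$ for all $x_0$, with $\alpha<1$. Then there is an observer for which $u_t=\gamma_tF(\hat x_t)$ makes $(x_t,\hat x_t)$ mean square exponentially stable.

*Proof.* Use the observer of Theorem 12, with $T$ so large that $M\alpha^T\le1/4$. Within a block, the prediction follows the state feedback dynamics exactly. Given the earlier blocks and the $\gamma_t$, the inputs in the block are deterministic. So (12) applies, and at block boundaries $s$,

$$\|x_{s+T}-\hat x_{s+T}\|_2\le\tfrac12\|x_s-\hat x_s\|_2,$$

$$\|\hat x_{s+T}\|_2\le\tfrac12\|\hat x_s\|_2+(L^T+1)\|x_s-\hat x_s\|_2.$$

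This triangular recursion decays exponentially. Within a block, both norms grow by at most a constant factor. ∎

### A. Weak nonlinearities

Suppose the only unstable modes of $A$ are $re^{\pm i\pi\theta}$, with $\theta$ irrational. The linear plant then has critical arrival probability $1-r^{-2}$ [4], [5]. A weak nonlinearity lets the variational system lock onto a nearby rational frequency. The cost is governed by the smallest denominator

$$D(\delta)=\min\{g\ge1:\ |\theta-j/g|\le\delta\text{ for some integer }j\}.$$

**Theorem 17.** Let Assumptions 1 and 2 hold. Suppose that:

- $A$ has simple eigenvalues $re^{\pm i\pi\theta}$, with $r>1$ and $\theta$ irrational;
- all other eigenvalues of $A$ lie in the open unit disc;
- the argument of the eigenvalue of $A-kBC$ near $re^{i\pi\theta}$ has nonzero derivative at $k=0$.

Then there are $c_1,c_2>0$ such that, for $I=[-\varepsilon,\varepsilon]$ and all small $\varepsilon>0$,

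$$\frac{c_1}{D(c_1\varepsilon)}-c_2\varepsilon\ \le\ q_c-(1-r^{-2})\ \le\ \frac{c_2}{D(c_2\varepsilon)}. \tag{15}$$

The middle term is of exact order $\sqrt\varepsilon$ when $\theta$ is badly approximable. It is $\varepsilon^{1/2+o(1)}$ for almost every $\theta$.

*Proof.* As $k$ ranges over $I$, the argument of the eigenvalue covers $\pi[\theta-c\varepsilon,\theta+c\varepsilon]$ for some $c>0$, and its modulus is $r+O(\varepsilon)$. Lemma 15 gives

$$\log\lambda_*-\log r\ge\frac{\log r}{D(c\varepsilon)}-O(\varepsilon).$$

For the upper bound, choose coordinates $e=(\zeta,w)\in\mathbb C\times\mathbb R^{n-2}$ in which

$$Ae=(re^{i\pi\theta}\zeta,\ A_2w),\qquad Ce=\mathrm{Re}\,\zeta+C_2w.$$

Choose a norm on $w$ with $\|A_2\|<1$, and put $\|e\|=\max(|\zeta|,\|w\|)$. The term $k_tBCe_t$ has norm at most $c'\varepsilon\|e_t\|$.

Let $t_0\le\infty$ be the first time at which $|\zeta_t|>\|w_t\|$. For small $\varepsilon$, the norm $\|e_t\|=\|w_t\|$ does not increase before $t_0$. From $t_0$ on, the ratio $\tau_t=\|w_t\|/|\zeta_t|$ satisfies

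$$\tau_{t+1}\le\frac{\tau_t+c'\varepsilon}{r-c'\varepsilon}.$$

It stays below 1, and it is $O(\varepsilon)$ after a number of steps that does not depend on the solution.

From then on, each step advances $\arg\zeta$ by $\pi\theta+O(\varepsilon)$. Also, $Ce_t=0$ forces $\arg\zeta_t=\pi/2+O(\varepsilon)$ modulo $\pi$. Two invisible times at distance $g$ therefore give $|\theta-j/g|\le c''\varepsilon$ for some integer $j$. Hence $g\ge D:=D(c''\varepsilon)$. For $T\ge t_0$ we obtain, uniformly over solutions,

$$N_T\ge(1-1/D)(T-t_0)-O_\varepsilon(1),\qquad\|e_T\|\le(r+c'\varepsilon)^{T-t_0+1}\|e_0\|.$$

Thus $\lambda_*\le(r+c'\varepsilon)^{D/(D-1)}$. As $\varepsilon\to0$ we have $D\to\infty$ and $D=O(1/\varepsilon)$, so $0\le\log\lambda_*-\log r=O(1/D)$. Since $q_c=1-\lambda_*^{-2}$, the two bounds give (15).

Finally, suppose $|\theta-j/g|\ge c_0g^{-2-\nu}$ for all fractions. Then $D(\delta)\ge(c_0/\delta)^{1/(2+\nu)}$. For each $Q\ge1$, Dirichlet's theorem gives $g\le Q$ and $j$ with $|g\theta-j|\le1/Q$. This forces $g\ge(c_0Q)^{1/(1+\nu)}$, and so $D(\delta)=O(\delta^{-(1+\nu)/(2+\nu)})$. Badly approximable numbers allow $\nu=0$, and almost every number allows every $\nu>0$. ∎

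## IV. Examples

*An exact threshold.* Consider

$$z_{t+1}=-4z_{t-1}-\phi(z_t)+u_t,$$

with output $z_t$, and suppose $0\in I\subseteq[-3,3]$. This includes $\phi(z)=\varepsilon\tanh z$ and $\phi(z)=\varepsilon|z|$ for $0<\varepsilon\le3$.

Along a solution of the variational system, the norm $\max(|z_t|,4|z_{t-1}|)$ grows by a factor of at most 4 at each step. It does not grow when $z_t=0$. Hence $\lambda_*\le4$, and Lemma 15 with $k=0$ gives equality. Every such nonlinearity therefore has $q_c=15/16$.

In contrast, take $\phi(z)=kz$ with $|k|\le3$. The eigenvalues have modulus 2, and for all but countably many $k$ their argument is an irrational multiple of $\pi$. A nonzero solution then has at most one zero output, so $q_c=3/4$.

*Comparison with a constant gain.* Let $n=10$, and suppose all singular values of $A-kBC$, $k\in I$, lie in $[1.9,2.1]$. A constant gain that serves the whole sector, as in [1], must serve its linear members. By [6, Theorem 13], this requires $(1-q)\det(A-kBC)^2<1$. The erasure probability must then be below $1.9^{-20}<3\times10^{-6}$. By Theorem 6(b), almost every such plant has an MSE observer at erasure probability $0.05<2.1^{-4}$.

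*The example of [1].* With the matrices printed there, $A-kBC$ has characteristic polynomial $(\zeta+k)(\zeta^2+\zeta+3.5)-4.6$. The slope $k=13.6$ gives a root below $-13$, so $q_c>0.99$. The value $0.3441$ reported in [1] is incompatible with the printed data, which suggests a misprint.

## V. Conclusion

For a minimal single-loop Lure system, an observer that is valid for all inputs and robust to noise exists exactly when $(1-q)\lambda_*^2<1$. For almost every plant with $\rho>1$, the condition $(1-q)\rho^4<1$ is sufficient in every dimension. Both statements come from a two-point criterion that holds for all finite-dimensional Lipschitz systems.

The observer constructed here searches a net whose size is exponential in the block length, so it establishes the threshold but is not a practical algorithm. We have not determined the corresponding threshold for the input channel, or a slope formula for several loops.
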